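# The Exact Stability–Variance Frontier of Response-Informed Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-turn LLM router can be trained alongside an auxiliary value head that sees each logged response. Yan et al. (2026) show that, for a frozen target and an idealized architecture, giving this head weight $\beta$ multiplies the response-induced estimation covariance by $\tau^2$, where $\tau=1/(1+\beta)$. In training, the target is bootstrapped and the idealization can fail. We ask how much of this gain is available to a learning rule that, like ordinary on-policy TD, is stable for every architecture. We answer exactly, over all rules whose errors are linear in the rewards and head outputs. For each horizon, discount $\gamma$ and replay window $L$, a scalar Riccati recursion decides which factors are attainable. A factor is attainable at every horizon if and only if

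$$
\tau\ \ge\ \frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^{2L}}}.
$$

As $\gamma\to1$, replaying single transitions removes a vanishing share of the response noise, while replaying complete trajectories can remove three quarters of it and no more. Three quarters is achieved by regressing the deployed head on the Monte Carlo return $G$ and the auxiliary head on $2Y-G$, where $Y$ is the TD target.

## 1 Introduction

A router picks a model before seeing what the model will say, but its training logs contain the answer. RIVET (Yan et al., 2026) uses this information through two heads on one representation. The Routing Value Estimator (RVE) reads the state and candidate model. The training-only Response-Informed Value Estimator (RIVE) also reads the response. Both regress on the same target. In the accompanying theorem, a larger weight on RIVE is always better, and in the limit the response noise disappears.

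Two conditions separate that theorem from training. **The target is held fixed**, whereas temporal-difference (TD) learning rebuilds it from RVE. **The architecture is idealized**: both heads respond identically to the shared parameters, and the response branch is exactly centered. When both conditions are dropped, an error in RVE enters RIVE's target, moves the shared parameters, and returns to RVE. This loop can make the correct solution repelling, even on-policy (Section 4.1).

Ordinary on-policy TD is stable whatever its features are. We would like a response-informed rule that delivers the variance reduction when the idealization holds and stays stable when it does not. **How much response noise can such a rule remove?** It may use separate targets, distillation between the heads, multi-step returns, negative coefficients, and weights that depend on the turn.

We obtain three results.

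1. **An exact frontier.** We give a necessary and sufficient condition for every horizon, discount, replay window, and turn-by-turn profile of variance factors. The proof constructs a rule whenever one exists.
2. **A limit on the value of responses.** At long horizons the frontier has a closed form. It stays above zero even with complete trajectories.
3. **A simple optimal method.** Reflected targets attain every factor above the complete-trajectory limit. At RIVET's default $\beta=1$ they keep the full fourfold reduction and make fitted evaluation a $\gamma$-contraction on every convex class.

## 2 Related Work

**Privileged heads and variance reduction.** RIVE is an instance of learning with privileged information (Vapnik and Vashist, 2009). The closest result is the fixed-target theorem of Yan et al. (2026), who leave bootstrapping error outside their analysis. Direct advantage estimation removes noise from returns using centered corrections (Pan et al., 2022; Pan and Schölkopf, 2024), and Pan and Schölkopf (2026) analyze it as a control variate for TD. Those methods enforce centering through a known policy or a transition model. We require consistency and stability even when centering fails.

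**Stability of bootstrapping.** On-policy linear TD is stable because its update matrix is positive definite (Sutton, 1988; Tsitsiklis and Van Roy, 1997). We use the associated eigenvalue notion of stability, as in Ghosh and Bellemare (2020). Reweighting updates can destroy this property (Chelu et al., 2022). QV-learning (Wiering, 2005) regresses two value functions on one target, and Daley et al. (2025) prove that its expected tabular update is a contraction. Daley et al. (2024) express every consistent linear return for one head as a combination of TD errors; Lemma A.1 is the two-head analogue. To our knowledge, **no earlier work determines how much variance reduction is compatible with stability for all shared features**.

Our construction borrows storage functions from control theory (Willems, 1972). It also uses an elementary case of positive definite completion (Grone et al., 1984; Gahinet and Apkarian, 1994), which we prove where it is needed.

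## 3 Problem Formulation

**Tasks and heads.** An episode has at most $T$ turns and discount $\gamma\in(0,1]$. The pre-call input $X_t$ consists of the state and the chosen model. The state is Markov and contains the prompt and all earlier responses and feedback. The call produces a response $o_t$, followed by possibly random feedback. The reward $r_t$ is minus a call cost, plus a binary outcome $y$ on the last turn. All spaces are finite.

We evaluate a fixed router, which reads the state, from independent trajectories that it generated. Write $G_t$ for the discounted return, and let

$$
f_t^\star=\mathbb E[G_t\mid X_t],\qquad g_t^\star=\mathbb E[G_t\mid X_t,o_t].
$$

An *architecture* has outputs $f_t=Q_{\rm route}(X_t;\omega)$ and $g_t=Q_{\rm resp}(X_t,o_t;\omega)$ that are twice continuously differentiable in a parameter vector $\omega$. We assume that they equal $f_t^\star,g_t^\star$ at some $\omega^\star$, where

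$$
\mathbb E\sum_t\big(\nabla f_t\nabla f_t^\top+\nabla g_t\nabla g_t^\top\big)\succ0.
$$

An *instance* consists of a task, a router and an architecture. Rewards and outputs are zero after termination. Define

$$
Y_t=r_t+\gamma f_{t+1},\qquad u_t=g_t-f_t,\qquad v_t=Y_t-g_t.
$$

At $\omega^\star$, $u_t$ is the response noise $\Delta_t$ and $v_t$ is the remaining noise $\epsilon_t$. The sequence $\Delta_1,\epsilon_1,\Delta_2,\epsilon_2,\dots$ consists of martingale differences.

**Learning rules.** A *rule* has mean dynamics

$$
\dot\omega=\mathbb E\sum_t\big(e_t^{\rm route}\,\nabla f_t+e_t^{\rm resp}\,\nabla g_t\big),\tag{1}
$$

where each error is a fixed linear function of $(r,f,g)\in\mathbb R^{3T}$. The coefficients may depend on $t,T,\gamma$, but not on the instance. RIVET's squared loss gives $e_t^{\rm route}=Y_t-f_t$ and $e_t^{\rm resp}=\beta(Y_t-g_t)$.

- A rule has **window $L$** if its errors at turn $t$ use only the transitions $(f_n,g_n,r_n,f_{n+1})$ with $t\le n<t+L$. The value $L=\infty$ means no restriction.
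- It is **consistent** if $\omega^\star$ is an equilibrium in every instance. We then write $-M$ for the Jacobian of (1) at $\omega^\star$.
- It is **stable** if it is consistent and, in every instance, all eigenvalues of $M$ have positive real part.

**The variance guarantee.** Let $\Gamma$ be the covariance of a single trajectory's update at $\omega^\star$. Given $N$ trajectories, the root of the empirical update near $\omega^\star$ has the usual asymptotic covariance $V/N$, where $V=M^{-1}\Gamma M^{-\top}$.

Following Yan et al., call an instance *shared-signal* if $\omega=(\theta,\psi)$, RVE depends only on $\theta$, and at $\omega^\star$

$$
\nabla_\theta g_t=\nabla_\theta f_t=:J_t,\qquad \mathbb E[\nabla_\psi g_t\mid X_t]=0.
$$

The block $\psi$ may be empty. Put

$$
H=\mathbb E\sum_tJ_t(J_t-\gamma J_{t+1})^\top,\quad
\Sigma_{\Delta,t}=\mathbb E[J_tJ_t^\top\Delta_t^2],\quad
\Sigma_\epsilon=\mathbb E\sum_tJ_tJ_t^\top\epsilon_t^2.
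$$

A rule **attains** $(\tau_1,\dots,\tau_T)\in(0,1]^T$ if every shared-signal instance satisfies

$$
V_{\theta\theta}\preceq H^{-1}\Big(\Sigma_\epsilon+\sum_t\tau_t^2\,\Sigma_{\Delta,t}\Big)H^{-\top}.\tag{2}
$$

This is the guarantee of Yan et al., stated at the bootstrapped fixed point. If all $\tau_t$ equal $\tau$, we say that the rule attains the *factor* $\tau$. RVE-only TD gives equality with $\tau=1$.

## 4 Method: Stable Response-Informed Targets

### 4.1 Why a common target is not enough

RIVET attains $1/(1+\beta)$, but it need not be stable. Take a four-turn task with one shared parameter:

$$
f_t=f_t^\star+\theta j_t,\quad g_t=g_t^\star+\theta k_t,\qquad
j=(2,4,4,2),\quad k=(2,2,1,0).
$$

With $\beta=1$ and the target frozen at $\bar\theta$, the population squared loss is minimized at

$$
\theta=\gamma\,\frac{\sum_t(j_t+k_t)j_{t+1}}{\sum_t(j_t^2+k_t^2)}\,\bar\theta
=\frac{50\gamma}{49}\,\bar\theta.
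$$

At the default $\gamma=0.99$, every target refresh increases the error. If the candidate models are identical, they receive identical scores, so neither greedy action selection nor RIVET's conservative penalty changes this calculation.

### 4.2 Reflected targets

In a shared-signal instance, $\theta$ is driven by the sum of the two errors. Moving a term from one error to the other can therefore restore stability without changing $V_{\theta\theta}$. Keep the loss weights $1$ and $\beta>0$, set $\eta=\min(\beta,1)$, and use the stop-gradient targets

$$
Z_t^{\rm route}=Y_t+\eta\,(G_t-Y_t),\qquad
Z_t^{\rm resp}=Y_t-\frac{\eta}{\beta}\,(G_t-Y_t).\tag{3}
$$

At $\beta=1$ these are $G_t$ and $2Y_t-G_t$. For random sequences write $\|f\|^2=\mathbb E\sum_tf_t^2$.

**Proposition 4.1 (Reflected targets).** *Let $\gamma<1$ and $1/(1+\beta)>(1-\sqrt{1-\gamma^2})/2$. Put $\rho=\gamma$ for $\beta\le1$ and $\rho=\gamma(1+\beta)/(2\sqrt\beta)$ for $\beta\ge1$. Then $\rho<1$, and the following hold.*

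*(i) Rule (3) is stable and gives equality in (2) with $\tau=1/(1+\beta)$.*

*(ii) Fit both heads by least squares over any nonempty closed convex class $\mathcal C$ of pairs $(f,g)$. The map from the frozen RVE to the fitted RVE is a $\rho$-contraction. Whether or not $\mathcal C$ contains the truth, the fixed point satisfies*

$$
\|\hat f-f^\star\|\le\frac1{1-\rho}\,
\min_{(f,g)\in\mathcal C}\big(\|f-f^\star\|^2+\beta\|g-g^\star\|^2\big)^{1/2}.
$$

**Interpretation.** Every $\beta\le1$ can be used at every $\gamma<1$. The change needs no extra model call, and RIVET's warm start already computes $G_t$. It does use complete trajectories, and it stops working when $\beta$ is large. We next show that both restrictions reflect limits on all rules.

### 4.3 How much response noise a stable rule can remove

**Theorem 4.2 (Exact frontier).** *Fix $T$, $\gamma\in(0,1]$, $L\in\{1,2,\dots,\infty\}$ and $(\tau_t)\in(0,1]^T$. For $t=T,\dots,1$ compute*

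$$
p_t=\min\left\{1-\frac{\gamma^2}{4p_{t+1}},\ \ \tau_t-\frac{\tau_t^2\gamma^{2L}}{4p_{t+L}}\right\},\tag{4}
$$

*omitting a fraction when its index exceeds $T$ and stopping if some $p_t\le0$. A stable rule with window $L$ attains $(\tau_t)$ if and only if $p_T,\dots,p_1$ are all positive. In that case the rule can be chosen to give equality in (2).*

**Interpretation.** Guarantee (2) essentially determines the sum of the two errors, leaving the rule free to divide that sum between the heads. An architecture can make the division irrelevant in two ways. It can give both heads the same gradient at a turn, or it can let them differ once and leave no further residual in the window. These moves produce the two entries of (4). The theorem says that combinations of them are the only obstructions.

**Corollary 4.3 (Closed forms).**

*(i) At every horizon some stable rule with window $L$ attains the factor $\tau$ if and only if*

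$$
\tau\ \ge\ \tau_L^\star:=\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^{2L}}},\tag{5}
$$

*where $\gamma^{2L}$ is read as $0$ for $L=\infty$.*

*(ii) For $L\ge T$, some stable rule attains $(\tau_t)$ if and only if $\tau_t>b_t$ for every $t$, where $b_1=0$ and $b_{t+1}=\gamma^2/(4(1-b_t))$. For $\gamma=1$, $b_t=(t-1)/(2t)$.*

**Interpretation.** Without discounting, no fixed window gives a gain that survives at all horizons. Complete trajectories give $\tau^2=1/4$ and nothing smaller. The reduction promised at $\beta=1$ is therefore the largest that can be made stable at all discounts and horizons.

Guarantee (2) concerns all shared-signal instances. For rules that treat all turns alike, the complete-trajectory limit already appears on one instance per horizon. Call a consistent rule *time-invariant* if the coefficients of $u_{t+i}$ and $v_{t+i}$ in its errors at turn $t$ depend only on $i$ and are absolutely summable.

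**Proposition 4.4 (One hard family).** *For each $\gamma<1$ there are shared-signal instances, one for each $T$, with scalar $\theta$, $\epsilon\equiv0$, and equal response variance at all turns, such that every time-invariant rule that is stable at all horizons satisfies*

$$
\liminf_{T\to\infty}\ V/V_{\text{RVE-only}}\ \ge\ (\tau_\infty^\star)^2.
$$

All proofs are in Appendix A, which also gives an explicit single-transition rule for every factor in $(\tau_1^\star,1)$.

## 5 The Frontier at RIVET's Settings

**All horizons.** The table evaluates (5) at $\gamma=0.99$. Its first row keeps RIVET's common target and uses the largest $\beta$ that is stable at all horizons, about $0.041$ (Appendix A.1).

| Rule | Smallest multiplier $\tau^2$ on response noise |
|---|---|
| Common target | 0.923 |
| Best rule, $L=1$ | 0.567 |
| Best rule, $L=10$ | 0.362 |
| Best rule, $L=37$ | 0.248 |
| Best rule, $L=\infty$ | 0.184 |

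**Ten-turn episodes.** Yan et al. cap episodes at ten turns. With $T=10$ and $\tau=1/2$, recursion (4) gives $p_1\approx0.064$ for $L=5$. For $L=4$ it gives $p_2\approx0.004$ and $p_1<0$. Five consecutive transitions are thus necessary and sufficient for a stable fourfold reduction.

## 6 Conclusion

Once targets are bootstrapped, stability limits how much noise a training-only head can remove. We determined this limit exactly and constructed rules that reach it.

The positive results concern on-policy evaluation and are local for general networks. We prove no guarantee for off-policy control. The lower bounds cover rules of the form (1), so they do not constrain methods with extra learned correction weights (Sutton et al., 2009) or an architecture known to be centered. They are worst-case statements and do not imply that the runs reported by Yan et al. were unstable.

## Appendix A Proofs and Extensions

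**Setting.** Entries of a vector $j\in\mathbb R^T$ beyond $T$ are zero. Write $j_t^+=j_{t+1}$ and $\delta=j-\gamma j^+$. For $j\ne0$,

$$
2\langle j,\delta\rangle=2(1-\gamma)\|j\|^2+\gamma\big(j_1^2+\|j-j^+\|^2\big)>0,
$$

so $H$ is invertible. We also write

$$
\sigma=\sqrt{1-\gamma^2},\qquad x=\frac{\gamma}{1+\sigma},\qquad\text{so that}\quad x^2=\frac{1-\sigma}{1+\sigma}.
$$

The lower bounds use *pivotal tasks*. These have one model, zero cost and exactly $T$ turns, and all responses and feedback are independent fair bits. The outcome $y$ equals either the response or the feedback at a designated turn $n$. The only nonzero noise term is then $\Delta_n$ or $\epsilon_n$, respectively, and it equals $\gamma^{T-n}(y-\frac12)$.

For a nonzero pair $(j,k)\in\mathbb R^{2T}$, the *test architecture* is $f=f^\star+\theta j$, $g=g^\star+\theta k$.

### A.1 Structure of consistent and stable rules

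**Lemma A.1 (Normal form).** *A rule is consistent if and only if*

$$
e^{\rm route}+e^{\rm resp}=Au+Bv,\qquad e^{\rm resp}=Cu+Dv,
$$

*with $A,B,D$ upper triangular and $C$ strictly upper triangular. It has window $L$ if and only if all entries $(t,n)$ with $n\ge t+L$ vanish.*

*Proof.* The map $(r,f,g)\mapsto(r,u,v)$ is invertible, since $u_t+v_t=r_t+\gamma f_{t+1}-f_t$ determines $f$ backward. Each error is therefore linear in $(r,u,v)$.

Suppose the rule is consistent. Perturbing one head at one turn by an arbitrary function of its input shows that, at the truth,

$$
\mathbb E[e_t^{\rm route}\mid X_t]=0,\qquad \mathbb E[e_t^{\rm resp}\mid X_t,o_t]=0.\tag{6}
$$

Deterministic tasks have $u=v=0$ and arbitrary nonnegative costs, so the coefficients of $r$ vanish. In a pivotal task, the single nonzero noise term is visible to both heads after turn $n$. If it is $\Delta_n$, it is also visible to RIVE at turn $n$. By (6), its coefficient vanishes in all these errors. This is the stated triangular structure.

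Conversely, triangularity and the martingale property give (6), hence consistency. For the window claim, note that $r_n$ appears only in $v_n$, and $g_n$ appears only in $u_n$ and $v_n$. ∎

In particular, consistency excludes residual gradients (Baird, 1995), which put $v_{t-1}$ into an error at turn $t$.

For $(j,k)\in\mathbb R^{2T}$, let $u=k-j$ and $v=\gamma j^+-k=-\delta-u$ be its residuals at zero reward. Define

$$
\mathcal Q(j,k)=-\langle j,Au+Bv\rangle-\langle u,Cu+Dv\rangle.\tag{7}
$$

**Lemma A.2 (Stability).** *A consistent rule is stable if and only if $\mathcal Q$ is positive definite.*

*Proof.* When (1) is differentiated at $\omega^\star$, the terms containing second derivatives of the heads vanish by (6). Hence $h^\top Mh=\mathbb E\,\mathcal Q(j,k)$, where $j_t=h^\top\nabla f_t$ and $k_t=h^\top\nabla g_t$. If $\mathcal Q$ is positive definite, this is positive for every $h\neq0$, so all eigenvalues of $M$ have positive real part. Conversely, the test architecture has $M=\mathcal Q(j,k)$. ∎

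For RIVET, $\mathcal Q=\langle j,\delta\rangle+\beta\langle k,k-\gamma j^+\rangle$. Its minimum over $k$ is $\|j\|^2-\gamma\langle j,j^+\rangle-\beta\gamma^2\|j^+\|^2/4$. This is positive for all $j\neq0$ if $\beta\gamma^2\le4(1-\gamma)$. Otherwise it is negative for a sufficiently long constant vector. This gives the first row of the table in Section 5.

**Lemma A.3 (The variance guarantee).** *A stable rule attains $(\tau_t)$ if and only if, after multiplying it by a positive constant, $B=I$ and $A=\operatorname{diag}(a_t)$ with $|a_t|\le\tau_t$. Equality then holds in (2) with $a_t$ in place of $\tau_t$.*

*Proof.* In a shared-signal instance, centering gives

$$
M_{\theta\psi}=-\sum_{t\le n}(A-B)_{tn}\,\mathbb E[J_t\nabla_\psi g_n^\top]=0.
$$

Hence $V_{\theta\theta}=M_{\theta\theta}^{-1}\Gamma_{\theta\theta}M_{\theta\theta}^{-\top}$. If $B=I$ and $A$ is diagonal, then $M_{\theta\theta}=H$ and the $\theta$-update at the truth is $\sum_tJ_t(a_t\Delta_t+\epsilon_t)$. Orthogonality of martingale differences gives the claimed equality.

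Conversely, use the test architecture with $k=j$. It is shared-signal, with $H=\langle j,\delta\rangle$ and $M=\langle j,B\delta\rangle>0$. On the two tasks with pivotal turn $n$, inequality (2) reads

$$
\frac{|(B^\top j)_n|}{\langle j,B\delta\rangle}\le\frac{|j_n|}{\langle j,\delta\rangle},
\qquad
\frac{|(A^\top j)_n|}{\langle j,B\delta\rangle}\le\frac{\tau_n|j_n|}{\langle j,\delta\rangle}.
$$

Taking $j$ to be a coordinate vector shows that $A$ and $B$ are diagonal and $B_{tt}>0$.

Now take $j$ positive and strictly decreasing. The first inequality says that every $B_{nn}$ is at most the average of the $B_{tt}$ under the positive weights $j_t\delta_t$. So all $B_{tt}$ are equal. After rescaling them to $1$, the second inequality gives $|a_n|\le\tau_n$. ∎

The first paragraph also applies to RIVET, whose errors sum to $u+(1+\beta)v$. In shared-signal instances its matrix $M$ is invertible, with diagonal blocks $(1+\beta)H$ and $\beta\,\mathbb E\sum_t\nabla_\psi g_t\nabla_\psi g_t^\top$. It therefore attains $1/(1+\beta)$.

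### A.2 Proof of Proposition 4.1

The coefficients of $Y_t$ in the two targets are $\alpha_1=1-\eta$ and $\alpha_2=1+\eta/\beta$. Substitution shows that $\rho$ is the unique positive root of

$$
\rho^2-\gamma\alpha_1\rho-\beta\gamma^2\alpha_2^2/4=0.\tag{8}
$$

For $\beta\le1$ we have $\rho=\gamma<1$. For $\beta\ge1$, put $\tau=1/(1+\beta)\le\frac12$. Then $\rho^2=\gamma^2/(4\tau(1-\tau))$, which is below $1$ because $\tau>(1-\sigma)/2$.

*Stability and covariance.* Since $G_t-Y_t=\sum_{n>t}\gamma^{n-t}(u_n+v_n)$, the rule is in normal form. Its errors sum to $u+(1+\beta)v$. Moreover,

$$
\begin{aligned}
\mathcal Q&=\|j\|^2+\beta\|k\|^2-\gamma\langle\alpha_1j+\beta\alpha_2k,\,j^+\rangle\\
&\ge\big(1-\gamma\alpha_1-\beta\gamma^2\alpha_2^2/4\big)\|j\|^2+\beta\,\|k-\gamma\alpha_2j^+/2\|^2.
\end{aligned}
$$

The first coefficient is positive by (8) and $\rho<1$. Lemmas A.2 and A.3 give (i).

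*Contraction.* The fit is the projection of the target pair onto $\mathcal C$ in the squared norm $\|f\|^2+\beta\|g\|^2$. Suppose two frozen RVEs differ by $h$ and the resulting fits differ by $(j,k)$. Convex projections are firmly nonexpansive and $\|h^+\|\le\|h\|$, so

$$
\|j\|^2+\beta\|k\|^2\le\gamma\|h\|\big(\alpha_1\|j\|+\beta\alpha_2\|k\|\big).
$$

Completing the square in $\|k\|$ gives $\|j\|^2\le\gamma\alpha_1\|h\|\|j\|+\beta\gamma^2\alpha_2^2\|h\|^2/4$. By (8), $\|j\|\le\rho\|h\|$.

*Approximation error.* If the frozen RVE is $f^\star$, the targets have conditional means $f^\star$ and $g^\star$. The fit $(\tilde f,\tilde g)$ is then the projection of $(f^\star,g^\star)$ onto $\mathcal C$. The bound follows from $\|\hat f-f^\star\|\le\rho\|\hat f-f^\star\|+\|\tilde f-f^\star\|$. ∎

### A.3 Proof of Theorem 4.2

**Necessity.** Take a stable rule with window $L$ that attains $(\tau_t)$, normalized as in Lemma A.3. Call $(j,k)$ *sparse* if

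$$
u_t\ne0\quad\Longrightarrow\quad v_t=0\ \text{ and }\ u_n=v_n=0\ \text{ for }t<n<t+L.
$$

For a sparse pair, the second term of (7) vanishes whatever $C$ and $D$ are. Hence

$$
\mathcal Q(j,k)=-\sum_tj_t(a_tu_t+v_t).
$$

By backward induction on $t$, we construct a sparse pair that vanishes before turn $t$ and has $j_t=1$ and $\mathcal Q\le p_t$. Lemma A.2 then gives $p_t>0$, so the recursion continues. It suffices to construct one pair for each entry of (4). Below, $w=0$ whenever the earlier pair would start after $T$.

*First entry.* Multiply the pair for turn $t+1$ by $w$, and set $j_t=k_t=1$. The result is sparse and satisfies

$$
\mathcal Q\le1-\gamma w+p_{t+1}w^2.
$$

Choose $w=\gamma/(2p_{t+1})$.

*Second entry.* Multiply the pair for turn $t+L$ by $w$. Set $j_t=1$ and $j_n=k_n=\gamma^{t+L-n}w$ for $t<n<t+L$. Both residuals vanish at these intermediate turns.

Choosing $k_t=\gamma^Lw$ gives $v_t=0$, and turn $t$ contributes $a_t(1-\gamma^Lw)$. Choosing $k_t=1$ gives $u_t=0$, and turn $t$ contributes $1-\gamma^Lw$. Both pairs are sparse. Since $a_t\le\tau_t\le1$, one of them satisfies

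$$
\mathcal Q\le\tau_t(1-\gamma^Lw)+p_{t+L}w^2.
$$

Choose $w=\tau_t\gamma^L/(2p_{t+L})$. This completes the induction.

**Sufficiency.** Suppose all $p_t$ are positive. Set $B=I$ and $A=\operatorname{diag}(\tau_t)$. By Lemmas A.1–A.3, it remains to choose $C$ and $D$, with window $L$, so that

$$
\mathcal Q=\langle j,\delta\rangle+\sum_t(1-\tau_t)j_tu_t+\langle u,D\delta\rangle+\langle u,(D-C)u\rangle\tag{9}
$$

is positive definite in $(j,u)$.

*Storage terms.* Rerun (4), subtracting a sufficiently small positive constant at each step. By continuity this gives $q_t>0$ with

$$
q_t<1-\frac{\gamma^2}{4q_{t+1}},\qquad
q_t<\tau_t-\frac{\tau_t^2\gamma^{2L}}{4q_{t+L}},\tag{10}
$$

under the same convention on omitted fractions. Reading $q_nj_n^2$ as zero for $n>T$, define

$$
S_t(j)=j_t\delta_t+q_{t+1}j_{t+1}^2-q_tj_t^2.
$$

By the first inequality in (10), $S_t$ is positive definite in $(j_t,j_{t+1})$, or in $j_T$ when $t=T$. Telescoping gives

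$$
\langle j,\delta\rangle=q_1j_1^2+\sum_tS_t(j).
$$

Let $W_t=\{n\le T:t\le n<t+L\}$ and $S^t=\sum_{n\in W_t}S_n$. Then $S^t$ is positive definite in $j_t,\dots,j_{\min(t+L,T)}$.

*Choosing row $t$ of $D$.* Work with these coordinates and the scalar $u_t$. Put $\ell_t=\delta_t+u_t$, and $\ell_n=\delta_n$ for the other $n\in W_t$. Define

$$
R_t^0=S^t(j)+(1-\tau_t)j_tu_t,\qquad
R_t=R_t^0+u_t\sum_{n\in W_t}D_{tn}\ell_n.
$$

On the subspace $u_t=0$, the form $R_t^0=S^t$ is positive definite. The subspace $\ell=0$ is parametrized by $(j_t,j_{t+L})$, or by $j_t$ alone if $t+L>T$. On it, $u_t=-\delta_t$ and $\delta_t=j_t-\gamma^Lj_{t+L}$, so

$$
R_t^0=(\tau_t-q_t)j_t^2-\tau_t\gamma^Lj_tj_{t+L}+q_{t+L}j_{t+L}^2.
$$

This is positive definite by the second inequality in (10).

Use $(u_t,\ell,j_{t+L})$ as coordinates, omitting the last if $t+L>T$. When that coordinate is present, its square has a positive coefficient, so we can minimize $R_t^0$ over it. The result is a form in $(u_t,\ell)$ whose two diagonal blocks are positive definite, by the preceding paragraph.

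In these coordinates, the term containing $D$ does not involve $j_{t+L}$ and changes only the off-diagonal block. Choose $(D_{tn})_{n\in W_t}$ to cancel that block. Then $R_t$ is positive definite. Completing the square in $j$ gives a vector $w^t$ and a number $\nu_t>0$ with

$$
R_t=S^t(j+u_tw^t)+\nu_tu_t^2.\tag{11}
$$

*Choosing $C$.* Write $S_n(\cdot,\cdot)$ for the symmetric bilinear form of $S_n$. For $t<t'$, set

$$
\kappa_{tt'}=2\sum_{n\in W_t\cap W_{t'}}S_n(w^t,w^{t'}),\qquad C_{tt'}=D_{tt'}-\kappa_{tt'}.
$$

The windows are disjoint when $t'\ge t+L$, so $C$ has window $L$. Equation (9) now reads

$$
\mathcal Q=q_1j_1^2+\sum_nS_n(j)+\sum_t\big(R_t-S^t(j)\big)+\sum_{t<t'}\kappa_{tt'}u_tu_{t'}.
$$

By (11), this is the expansion of

$$
\mathcal Q=q_1j_1^2+\sum_nS_n\Big(j+\sum_{t:\,n\in W_t}u_tw^t\Big)+\sum_t\nu_tu_t^2.
$$

Every term is nonnegative. If $\mathcal Q=0$, the last sum forces $u=0$, and the middle sum then forces $j=0$. ∎

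### A.4 Proof of Corollary 4.3

(i) For a constant factor, the sequence $p_T,p_{T-1},\dots$ does not depend on $T$. Both entries of (4) are nondecreasing in the previously computed values. We claim that the sequence stays positive forever if and only if some $p>0$ satisfies

$$
p\le1-\frac{\gamma^2}{4p},\qquad p\le\tau-\frac{\tau^2\gamma^{2L}}{4p}.\tag{12}
$$

Given such a $p$, induction shows that every term is at least $p$.

Conversely, suppose the sequence stays positive. Treating omitted values as $+\infty$, induction shows that it is nonincreasing. Also $p_t>0$ forces $p_{t+1}>\gamma^2/4$. The sequence therefore has a positive limit, which satisfies (12).

With $\sigma_L=\sqrt{1-\gamma^{2L}}$, the inequalities (12) say

$$
2p\in[1-\sigma,\,1+\sigma],\qquad 2p\in[\tau(1-\sigma_L),\,\tau(1+\sigma_L)].
$$

Since $\tau(1-\sigma_L)\le1\le1+\sigma$, these intervals meet exactly when $\tau(1+\sigma_L)\ge1-\sigma$.

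(ii) Let $\phi(p)=1-\gamma^2/(4p)$. This function is increasing, $b_t\in[0,\frac12)$, and $\phi(b_{t+1})=b_t$. The recursion is $p_T=\tau_T$ and $p_t=\min\{\phi(p_{t+1}),\tau_t\}$.

If $\tau_t>b_t$ for all $t$, backward induction gives $p_t>b_t\ge0$. Conversely, if all $p_t$ are positive, then $p_1>b_1$, and $p_t\le\phi(p_{t+1})$ propagates this inequality forward. Hence $\tau_t\ge p_t>b_t$. The formula for $\gamma=1$ follows by substitution. ∎

### A.5 Proof of Proposition 4.4

Use the task in which a response is pivotal. Draw the pivotal turn $n$ with probability proportional to $\gamma^{2n}$ and announce it in the prompt. Then $\epsilon\equiv0$ and $\mathbb E\Delta_t^2$ does not depend on $t$. For the test architecture $j_t=k_t=x^t$,

$$
\frac{V}{V_{\text{RVE-only}}}
=\frac{\|A^\top j\|^2}{\|j\|^2}\cdot\frac{\langle j,\delta\rangle^2}{\langle j,B\delta\rangle^2}
\ \ge\ \left(\frac{\langle j,Aj\rangle}{\|j\|^2}\cdot\frac{\langle j,\delta\rangle}{\langle j,B\delta\rangle}\right)^2.
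$$

Write $\hat A(z)=\sum_iA_{t,t+i}z^i$, and define $\hat B$ likewise. As $T\to\infty$, absolute summability gives

$$
\frac{\langle j,Aj\rangle}{\|j\|^2}\to\hat A(x),\qquad
\frac{\langle j,B\delta\rangle}{\langle j,\delta\rangle}\to\hat B(x).
$$

It suffices to prove $\hat A(x)\ge\tau_\infty^\star\hat B(x)>0$.

*Positivity.* On pairs with $k=j$, $\mathcal Q$ is the Toeplitz form with symbol $\operatorname{Re}m$, where $m(z)=\hat B(z)(1-\gamma z)$. It is positive definite at every horizon. Hence $\operatorname{Re}m\ge0$ on the unit circle and $m(0)>0$. The minimum principle for harmonic functions gives $m(x)>0$, so $\hat B(x)>0$.

*The inequality.* Evaluate $\mathcal Q$ on the pair $j_t=k_t=x^{T-t}$, modified by setting $k_T=0$. Then $u_T=-1$ and $v_T=0$, while $u_t=0$ and $v_t=\sigma j_t$ for $t<T$. The second term of (7) vanishes, and

$$
0<\mathcal Q=(A^\top j)_T-\sigma\sum_{n<T}j_n(B^\top j)_n
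\ \longrightarrow\ \hat A(x)-\frac{\sigma x^2}{1-x^2}\,\hat B(x).
$$

Finally, $\sigma x^2/(1-x^2)=(1-\sigma)/2=\tau_\infty^\star$. ∎

### A.6 An explicit rule for single transitions

Let $\gamma<1$ and $\tau_1^\star<\tau<1$. Put $\mu=(1-\tau)/\sigma$ and

$$
e_t^{\rm route}=\tau(g_t-f_t)+(1-\mu)(Y_t-g_t),\qquad e_t^{\rm resp}=\mu(Y_t-g_t).
$$

Here $A=\tau I$, $B=I$, $C=0$ and $D=\mu I$. With $c=(1+\sigma)/2$ we have $c(1+x^2)=1$ and $2cx=\gamma$, so (9) becomes

$$
\mathcal Q=cx^2j_1^2+c\,\|j-xj^++\mu u\|^2+\mu(1-c\mu)\|u\|^2.
$$

The condition $c\mu<1$ is equivalent to $\tau>(1-\sigma)/(1+\sigma)=\tau_1^\star$. Thus $\mathcal Q\ge0$, and $\mathcal Q=0$ forces $u=0$ and $j=xj^+$, hence $j=0$. By Lemmas A.2 and A.3, the rule is stable and attains $\tau$.
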